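# How Far Local Information Determines the Size of a Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a Markov equivalence class of directed acyclic graphs is a product of sizes of classes represented by connected chordal graphs. He, Jia and Yu (2015) found five cases in which the size for such a graph follows from its numbers of vertices and edges. We study how far formulas of this kind can be extended when they may use the whole *r-profile* of the graph, that is, the multiset of its neighborhoods of radius $r$. The profile determines the number of copies of every graph on at most $2r+1$ vertices.

For connected chordal graphs on $p$ vertices we prove three results. (1) The $r$-profile determines the size if $r\ge p/4+6$, and need not do so if $r\le (p-3)/4$. (2) For $1\le r=o(p/\log^2p)$, the largest ratio between the sizes of two classes with the same profile is $\big(p/(e\log p)^2\big)^pe^{o(p)}$, which is $(p!)^{1-o(1)}$. Throughout this range, a closed formula in $p$, the clique number and the number of maximal cliques has the least possible worst-case error, up to a factor $e^{o(p)}$. (3) For larger $r\le p$, the logarithm of the ratio falls by an amount of order $\sqrt{rp}\,\log p$, up to an additive $O(p)$. We also give versions for sparse graphs.

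**Keywords:** Directed acyclic graphs; Markov equivalence class; Rooted sub-class; Chordal graph; Lower bound

## 1. Introduction

Conditional independencies identify a causal directed acyclic graph (DAG) only up to Markov equivalence. The number of DAGs in the equivalence class measures what remains unknown. It is relevant to the choice of interventions (He and Geng, 2008), the estimation of causal effects (Maathuis et al., 2009) and the efficiency of structure search (Chickering, 2002).

He, Jia and Yu (2015) compute this size by splitting a class into rooted sub-classes until one of five closed formulas applies. The formulas use only the numbers of vertices and edges, and an example on five vertices shows that these two numbers are not always enough. He and Yu (2016) derive further formulas by removing dominating vertices. Engel and Schmid (2026) show that every $k$-tree on $p$ vertices has size $k!\,(k(p-k)+1)$. Exact counting was accelerated by Talvitie and Koivisto (2019) and brought into polynomial time by Wienöbst et al. (2023). Sizes for random DAGs are bounded by Schmid and Sly (2022) and Jahn et al. (2025). As far as we know, this literature does not say how much of a graph a size formula must see, or how accurate a formula that sees less can be.

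This article addresses both questions. We allow a formula to use all neighborhoods of radius $r$, and place no limit on computation. We first bound the size through three numbers that are already visible at radius one. We then construct pairs of graphs which show that, in the worst case, no radius $o(p/\log^2p)$ improves on these bounds by more than a factor $e^{o(p)}$. The construction rests on a graph with two extremely unequal rooted sub-classes. Finally, we show that the size becomes exactly determined at radius $p/4+O(1)$, although the graph itself can remain undetermined up to radius $p/3-O(1)$.

Several tools come from earlier work. The decomposition behind Theorem 4 is a form of the clique picking of Wienöbst et al. (2023), and we use their observation that it has only linearly many subproblems. Recovering a graph from its neighborhoods is the shotgun assembly problem of Mossel and Ross (2019). Hiding information behind long paths is a familiar device in graph reconstruction (see Spinoza and West, 2019), and Lemma 3 is a counting argument in the manner of Kelly (1957).

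Section 2 fixes notation. Section 3 states the bounds, the construction and the exact threshold. Section 4 draws consequences for proxies of the size, and Section 5 concludes. The proofs are in the Appendix.

## 2. Markov Equivalence Class and Local Profile

A *v-structure* is an induced subgraph $x\to y\leftarrow z$. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990). A class is represented by its essential graph, whose chain components are undirected and connected chordal graphs, or UCCGs (Andersson et al., 1997). The size of the class is the product of the sizes of these components, so we work with a single UCCG $U$ on a set $V$ of $p\ge2$ vertices.

A *member* of $U$ is an acyclic orientation in which the parent set $\mathrm{pa}(v)$ of every vertex $v$ is a clique. The number of members is $\mathrm{SizeMEC}(U)$, and it lies between $1$ and $p!$. A member is *$v$-rooted* if $v$ has no parent. Let $s_U(v)$, or $s(v)$, count the $v$-rooted members. The *rooted essential graph* $U^{(v)}$ directs exactly those edges on which all $v$-rooted members agree.

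**Lemma 1 (He, Jia and Yu, 2015, Theorems 5 and 7, Corollaries 9 and 10)** *Every member of a UCCG has exactly one root, and $s(v)\ge1$ for all $v$. Thus $\mathrm{SizeMEC}(U)=\sum_vs(v)$. Moreover, $U^{(v)}$ is a chain graph without an induced $x\to y-z$, and $s(v)$ is the product of the sizes of its chain components.*

In particular, the vertices of a chain component of $U^{(v)}$ have the same parents in $U^{(v)}$.

For $X\subseteq V$, let $U[X]$ be the induced subgraph and $N_d[X]$ the set of vertices within distance $d$ of $X$. Write $N[X]=N_1[X]$ and $N(X)=N[X]\setminus X$. We call $X$ connected if $U[X]$ is nonempty and connected. Logarithms are natural.

**Definition 2 (profile)** *For an integer $r\ge1$, the $r$-profile of $U$ is the multiset of isomorphism types of the balls $U[N_r[x]]$, $x\in V$, each with its center $x$ marked. Define*
$$R(p,r)=\max\frac{\mathrm{SizeMEC}(U')}{\mathrm{SizeMEC}(U)},$$
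*where $U,U'$ range over UCCGs on $p$ vertices with the same $r$-profile. Define $R_\kappa(p,r)$ likewise for UCCGs with clique number at most $\kappa$.*

The ratio $R(p,r)$ is nonincreasing in $r$. It equals $1$ exactly when the profile determines the size. In general, the best estimate that depends only on the profile has worst-case multiplicative error $\sqrt{R(p,r)}$.

**Lemma 3** *Fix $p$ and $0\le d\le r$. Suppose that $F(X)$, defined for connected sets $X$, depends only on the graph $U[N_d[X]]$ with $X$ marked, and vanishes unless $U[X]$ has radius at most $r-d$. Then the $r$-profile determines $\sum_XF(X)$.*

*The profile also determines the clique number, the number of maximal cliques, and the number of induced copies of every graph on at most $2r+1$ vertices.*

## 3. The Size of a Class with a Given Profile

Section 3.1 shows what radius one reveals about the size. Section 3.2 gives the construction, and Section 3.3 compares the two. Section 3.4 treats exact determination.

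### 3.1 Bounds Determined by Three Numbers

**Theorem 4** *Let $U$ be a UCCG with $p\ge 2$ vertices, clique number $\omega$ and $c$ maximal cliques. Put $g=(\omega!)^{1/(\omega-1)}$. With the convention $0^0=1$,*
$$\frac{\omega!\,(p-\omega)!}{(c-1)^{p-\omega}}\ \le\ \mathrm{SizeMEC}(U)\ \le\ 4^{c-1}g^{p-c}.\tag{1}$$
*If $g>4$, the upper bound divided by the lower bound is at most $\big(g/\log(g/4)\big)^{p-\omega}$.*

Both bounds equal $p!$ for a complete graph, but in general they are far apart. We show next that the worst-case gap is unavoidable.

### 3.2 Classes with the Same Profile and Different Sizes

Suppose that $U$ is formed by gluing UCCGs $U_1$ and $U_2$ at a single vertex $x$. In a $v$-rooted member, every induced path starting at $v$ is directed away from $v$. For $v\in U_1$, all edges of $U_2$ at $x$ therefore point out of $x$, and
$$s_U(v)=s_{U_1}(v)\,s_{U_2}(x).\tag{2}$$

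**Example 1.** Remove one edge from a complete graph on four vertices. The rooted sub-classes have size $2$ at the two vertices of degree two, and size $3$ at the other two. Attach a path with $i$ new vertices at a vertex of the first kind, and a path with $j$ new vertices at one of the second kind. By (2), the size is $10+2i+3j$. The choices $(1,0)$ and $(0,1)$ give the sizes $12$ and $13$ reported by He, Jia and Yu (2015).

Once a path has $2r-1$ new vertices, lengthening it by one changes the $r$-profile only by adding a path on $2r+1$ vertices, centered at its midpoint. Hence $(2r-1,j)$ and $(j,2r-1)$ give the same profile and different sizes for every $j\ge2r$. This proves that $R(p,r)>1$ whenever $p\ge4r+3$.

#### 3.2.1 A Graph with Very Unequal Rooted Sub-classes

**Definition 5 (staircase)** *Let $a\ge2$ and $b\ge1$. The staircase $\Gamma_{a,b}$ has vertices $y_0,\dots,y_a$ together with disjoint sets $A_1,\dots,A_a$ of $b$ further vertices each. Its maximal cliques are*
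$$Q_i=\{y_{i-1},y_i\}\cup A_1\cup\dots\cup A_i,\qquad i=1,\dots,a.$$
*We call $y_0$ its bottom and $y_a$ its top.*

Each vertex lies in consecutive cliques $Q_i$, so the staircase is a UCCG. It has $a(b+1)+1$ vertices and clique number $ab+2$.

**Lemma 6** *In $\Gamma_{a,b}$ we have $s(y_0)=((b+1)!)^a$ and $s(y_a)=(ab+1)!$.*

#### 3.2.2 Hiding the Direction of a Staircase

A *chain* consists of $m$ copies of $\Gamma_{a,b}$, with the top of each identified with the bottom of the next. Its two *terminals* are the first bottom and the last top. Given $j\ge2$ and $h\ge j$, build a graph as follows.

1. Take a path $o_1,\dots,o_h$ and $j$ chains.
2. Identify the bottom of the first chain with $o_1$.
3. For $i=2,\dots,j$, attach a path of $2r$ edges at each terminal of chain $i$. Identify the far end of one of these two paths with $o_i$.

In $U^+$, step 3 always uses the path at the top. In $U^-$, it always uses the path at the bottom. Both graphs are UCCGs with clique number $ab+2$ and with
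$$p=h+jma(b+1)+4r(j-1)\tag{3}$$
vertices.

**Theorem 7** *The graphs $U^+$ and $U^-$ have the same $r$-profile, and*
$$\frac{\mathrm{SizeMEC}(U^+)}{\mathrm{SizeMEC}(U^-)}\ \ge\ \frac1{4^ap^2}\left(\frac{(ab+1)!}{((b+1)!)^a}\right)^{m(j-1)}.$$

### 3.3 The Worst-Case Ratio

Theorems 4 and 7 match over a long range of radii.

**Theorem 8** *Let $p\to\infty$. If $1\le r=o(p/\log^2p)$, then*
$$R(p,r)=\left(\frac{p}{(e\log p)^2}\right)^pe^{o(p)}.$$
*If $\kappa\to\infty$, $\kappa\le p/\log p$ and $1\le r=o(p/\log^2\kappa)$, then*
$$R_\kappa(p,r)=\left(\frac{\kappa}{e\log\kappa}\right)^{p-\kappa}e^{o(p)}.$$
*In both settings, the geometric mean of the two bounds in (1) has the least worst-case multiplicative error among all functions of the $r$-profile, up to a factor $e^{o(p)}$.*

The second formula covers sparse graphs, since a UCCG with clique number at most $\kappa$ has fewer than $\kappa p$ edges and $\kappa$ may grow arbitrarily slowly. The next theorem shows that $p/\log^2p$ is the right scale for the end of the first range.

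**Theorem 9** *Uniformly for $1\le r\le p$,*
$$\tfrac18\sqrt{rp}\,\log p-O(p)\ \le\ p\log\frac p{\log^2p}-\log R(p,r)\ \le\ 11\sqrt{rp}\,\log p+O(p).$$
*If $r\le\alpha p$ for a fixed $\alpha<1/4$, then $R(p,r)\ge(p!)^{1/2-2\alpha-o(1)}$.*

### 3.4 The Radius That Determines the Size

The uncertainty is thus superexponential at every radius $\alpha p$ with $\alpha<1/4$. To show that it disappears at $p/4+O(1)$, we write each $s(v)$ as a product of local factors.

For $w\ne v$, let $P_v(w)$ be the set of vertices that immediately precede $w$ on some induced path from $v$ to $w$. For a nonempty set $P\subseteq N(w)$, consider the subgraph induced by the vertices adjacent to all of $P$, and let $H(w,P)$ be its component containing $w$. Put
$$\gamma(w,P)=\mathrm{SizeMEC}\big(H(w,P)\big)^{1/|H(w,P)|}.$$
The following lemma restates, in local terms, the chain components produced by Algorithm 1 of He, Jia and Yu (2015).

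**Lemma 10** *In every UCCG, $s(v)=\prod_{w\ne v}\gamma(w,P_v(w))$. If $u\ne v$ lie in a connected set $X$, then $\gamma(u,P_v(u))$ and $s(u)/s(v)$ depend only on $U[N_3[X]]$ with $X,u,v$ marked.*

**Theorem 11** *If $r\ge p/4+6$, then any two UCCGs on $p$ vertices with the same $r$-profile represent classes of the same size. If $1\le r\le(p-3)/4$, there are two such UCCGs with different sizes.*

The first assertion cannot be proved by reconstructing the graph, as the next example shows.

**Example 2.** Start with a clique on $t_1,t_2,t_3,u_1,u_2,u_3$, with indices modulo $3$. For each $i$, add one vertex adjacent to $t_i,u_i$ and two vertices adjacent to $u_i,t_{i+1}$. At $t_1,t_2,t_3$, attach paths with $r,r+1,r+2$ new vertices in one graph and with $r,r+2,r+1$ in the other. Then $p=3r+18$.

A ball sees at most $r$ vertices of any path that does not contain its center. By rotational symmetry, the two profiles agree. An isomorphism would have to fix $t_1$ and exchange $t_2$ with $t_3$. But fixing $t_1$ fixes $u_1$ and then $t_2$, so the graphs are not isomorphic.

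## 4. Consequences for Proxies of the Size

Because the profile contains so much information, the construction rules out many simpler summaries at once.

**Corollary 12** *For every $k=o(p)$, there are two UCCGs on $p$ vertices whose classes have sizes $(p!)^{1-o(1)}$ and $(p!)^{o(1)}$, and which have*

1. *the same number of induced copies of every graph on at most $k$ vertices;*
2. *the same degree sequence; and*
3. *the same Tutte polynomial, and hence the same numbers of spanning trees and of acyclic orientations.*

An exponential gap persists when the degrees are bounded.

**Corollary 13** *For every $r=o(p)$, there are two UCCGs on $p$ vertices, with maximum degree at most five and the same $r$-profile, whose sizes differ by a factor of at least $(3/2)^{p/4-o(p)}$.*

He, Jia and Yu (2015) observed exponential growth of sizes in sparse graphs. Corollary 13 shows that the growth rate is not, in general, a function of local statistics. For spanning trees the opposite holds: in connected graphs of bounded degree, the local limit determines the growth rate (Lyons, 2005).

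## 5. Conclusions

We have measured how much local information says about the size of a class represented by a UCCG. In the worst case, and up to a factor $e^{o(p)}$, neighborhoods of radius $o(p/\log^2p)$ are no more useful than the three numbers $p,\omega,c$. An exact formula valid for all UCCGs needs radius $p/4+O(1)$, and this radius is sufficient. These are limits on information, and they do not conflict with polynomial-time counting from the whole graph.

We have not determined the constant in front of $\sqrt{rp}\log p$ in Theorem 9. Also, only the negative results transfer from profiles to subgraph counts. Example 1 shows that counts of subgraphs on up to $p/2-O(1)$ vertices do not determine the size, and we do not know whether $p/2$ is the threshold for such counts.

## Appendix A. Proofs

Write $L=\log p$. We use two standard facts about a UCCG.

- It has a *clique tree*: a tree on its maximal cliques in which the cliques containing any given vertex form a subtree (Blair and Peyton, 1993). Adjacent cliques intersect because the graph is connected.
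- If we repeatedly list a vertex with the most listed neighbors, and orient edges from earlier to later vertices, we obtain a member (Tarjan and Yannakakis, 1984). Such a list can begin with any clique.

Call a connected set $X$ *convex* if $N(C)$ is a clique for every component $C$ of $U-X$. Nonempty cliques are convex. The next lemma collects known facts (see Farber and Jamison, 1986).

**Lemma 14** *Let $U$ be a UCCG.*

1. *If $X$ is connected, then $N[X]$ is convex. In particular, balls are convex.*
2. *An induced path with both ends in a convex set lies in that set.*
3. *If $X$ is convex, the edges not contained in $X$ can be oriented so that none enters $X$ and so that adding any member of $U[X]$ gives a member of $U$.*

**Proof.** Let $C$ be a component of $U-N[X]$. Two nonadjacent vertices of $N(C)$ would be joined by an induced path with interior in $C$ and by one with interior in $X$. These paths would form a chordless cycle. This proves part 1.

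A path that leaves a convex set returns to it at a vertex adjacent to the one where it left, so it has a chord. This proves part 2.

For part 3, take each component $C$ of $U-X$ and orient the edges meeting $C$ as in a member of $U[N[C]]$ that begins with the clique $N(C)$. After any member of $U[X]$ is added, every parent set is a clique and there is no directed cycle. ∎

**Proof of Lemma 3.** Divide $F(X)$ equally among the vertices of minimum eccentricity in $U[X]$. If $x$ receives a nonzero share, then $N_d[X]\subseteq N_r[x]$. The total received by $x$ is therefore determined by its ball. Summing over $x$ proves the first claim.

The maximal cliques containing $x$ can be read from $U[N[x]]$. This gives the clique number, and the number of maximal cliques is $\sum_x\sum_{Q\ni x}1/|Q|$, where $Q$ ranges over maximal cliques.

A connected graph on $n$ vertices has radius at most $\lfloor n/2\rfloor$. The first claim with $d=0$ thus gives the counts of connected graphs on at most $2r+1$ vertices. For a disconnected graph $H$, multiply the counts of its components. The product is a positive multiple of the count of $H$, plus a fixed linear combination of counts of graphs with fewer components and no more vertices. Induction on the number of components finishes the proof. ∎

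**Proof of Theorem 4.**

*Runs.* Fix a member and write $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. These sets are distinct cliques, and every maximal clique equals $\mathrm{fa}(v)$ for its last vertex $v$.

Suppose that $\mathrm{fa}(v)$ is not maximal. Every vertex adjacent to all of $\mathrm{fa}(v)$ is a child of $v$, and hence a child of every vertex of $\mathrm{fa}(v)$. Let $w$ be the first such vertex in a topological order. Any parent of $w$ outside $\mathrm{fa}(v)$ would be an earlier such vertex, so $\mathrm{pa}(w)=\mathrm{fa}(v)$.

For each $v$ with $\mathrm{fa}(v)$ not maximal, choose one vertex with parent set $\mathrm{fa}(v)$ as its *successor*. Distinct vertices have distinct successors. Hence $V$ splits into exactly $c$ directed paths, which we call *runs*.

Let $f_B$ be the first vertex of a run $B$. The parents of a vertex of $B$ are $\mathrm{pa}(f_B)$ and the earlier vertices of $B$. In particular, $B\cup\mathrm{pa}(f_B)$ is a maximal clique. If an edge points from $B$ to another run $B'$, then $f_B$ is an ancestor of $f_{B'}$. Reordering each run arbitrarily therefore creates neither a cycle nor a v-structure, and gives $\prod_B|B|!$ distinct members.

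Let $\Pi$ be the largest value of this product over all members and all choices of successors. We claim that
$$\Pi\le\mathrm{SizeMEC}(U)\le4^{c-1}\Pi.\tag{4}$$
Only the second inequality remains to be proved.

*A small family of sets.* For a nonempty clique $S$, call a component of $U-S$ *full* if it contains a vertex adjacent to all of $S$. Let $n_S$ count these components. Let $\mathcal F$ consist of the full components of all $S$ with $n_S\ge2$.

For such an $S$, the maximal cliques containing $S$ form a subtree of a fixed clique tree. Each of them meets exactly one full component, and every full component is met. So at least $n_S-1$ edges of the tree join cliques whose intersection is exactly $S$. Hence
$$|\mathcal F|\le2\sum_{S:\,n_S\ge2}(n_S-1)\le2(c-1).$$

*Encoding the runs.* Let $\mathrm{de}(w)$ consist of $w$ and its descendants. Suppose that $x\notin\mathrm{de}(w)$ has a neighbor in this set, and let $y$ be the earliest one. Then $x\to y$. If $y\ne w$, a parent of $y$ in $\mathrm{de}(w)$ is an earlier neighbor of $x$. Thus $y=w$. It follows that $\mathrm{de}(w)$ is a component of $U-\mathrm{pa}(w)$, and it is full when $w$ is not the root.

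Let $f=f_B$ differ from the root, put $S=\mathrm{pa}(f)$, and let $u$ be the last vertex of $S$. Then $S\subseteq\mathrm{fa}(u)$. If the inclusion is strict, a vertex of $\mathrm{fa}(u)\setminus S$ lies in a second full component. If $S=\mathrm{fa}(u)$, the successor of $u$ differs from $f$ and has no parent in $\mathrm{de}(f)$, so it lies in a second full component. In both cases $\mathrm{de}(f)\in\mathcal F$.

The sets $\mathrm{de}(f_B)$ therefore consist of $V$ and a subfamily of $\mathcal F$. This leaves at most $4^{c-1}$ possibilities.

Any vertex outside $B$ that is an ancestor of a vertex of $B$ is an ancestor of $f_B$. So for $x\in B$, the set $\mathrm{de}(f_B)$ is the smallest of the chosen sets that contains $x$. The subfamily thus determines the runs. It also determines all edges between runs, since these point toward the run with the smaller set. Only the orders within runs remain, which proves (4).

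*The bounds.* For $1\le n\le\omega$ we have $n!\le g^{n-1}$. Hence $\Pi\le g^{p-c}$.

For the lower bound, take a member that begins with a maximum clique, and choose that clique as one run. Put $q=p-\omega$ and $d=c-1$. The other runs have sizes $n_1,\dots,n_d$ with sum $q$, and the multinomial theorem gives $\prod n_i!\ge q!/d^q$.

Finally, put $\lambda=\log(g/4)>0$. The quotient of the bounds is $g^qe^{-\lambda d}d^q/q!$. This is at most $(g/\lambda)^q$, because $(\lambda d)^q/q!\le e^{\lambda d}$. ∎

**Proof of Lemma 6.** First take the root $y_0$, and put $B_i=A_i\cup\{y_i\}$ for $1\le i\le a$. For $w\in B_i$, the path $y_0,\dots,y_{i-1},w$ is induced. So is the path $y_0,\dots,y_{l-1},x,w$ for $x\in A_l$ with $l<i$. These paths force every edge that is not inside some $B_i$, always toward the larger index. Any orders within the $B_i$ then give an acyclic orientation in which the parents of vertices of $B_i$ lie in $Q_i$. Hence $s(y_0)=((b+1)!)^a$.

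Now take the root $y_a$. Its neighbors form a clique on $ab+1$ vertices. For $i\le a-2$, the path $y_a,y_{a-1},\dots,y_i$ is induced, and so is $y_a,x,y_i$ for $x\in A_1\cup\dots\cup A_{i+1}$. These paths force $\mathrm{pa}(y_i)=Q_{i+1}\setminus\{y_i\}$. Every order of the neighbors of $y_a$ then gives a member, so $s(y_a)=(ab+1)!$. ∎

**Proof of Theorem 7.** Consider a vertex at distance less than $r$ from one of the chains $2,\dots,j$. Its ball lies in that chain and its two paths, and reaches neither far end. These vertices therefore contribute the same balls to both profiles.

The ball of any other vertex meets each of these chains in at most one terminal. Deleting the edges and nonterminal vertices of these chains leaves the same graph in $U^+$ and $U^-$, so the remaining balls also agree.

By (2), $s(v)$ is a product with one factor for each staircase. That factor is the rooted size of the staircase at its vertex nearest to $v$.

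In $U^+$, take $v$ to be the top of the first chain. Every staircase is entered at its top, so $\mathrm{SizeMEC}(U^+)\ge((ab+1)!)^{jm}$.

In $U^-$, for every $v$, at least $j-1$ chains have all their staircases entered at the bottom. In the remaining chain, all but at most one staircase is entered at its top or bottom. Each of these contributes at most $(ab+1)!$, since $((b+1)!)^a\le(ab+1)!$. The exceptional staircase contributes at most $\mathrm{SizeMEC}(\Gamma_{a,b})$, which is at most $4^{a-1}(ab+2)!\le4^ap\,(ab+1)!$ by (1). Summing over the $p$ roots gives
$$\mathrm{SizeMEC}(U^-)\le4^ap^2((ab+1)!)^m((b+1)!)^{am(j-1)}.$$
The ratio follows. ∎

Put $M=(j-1)ma(b+1)$. Stirling's formula gives $\log(ab+1)!\ge ab\log(ab/e)$ and $\log(b+1)!\le b\log(b/e)+O(\log(b+1))$. Theorem 7 therefore implies
$$\log\frac{\mathrm{SizeMEC}(U^+)}{\mathrm{SizeMEC}(U^-)}\ge M\left(\log a-\frac{\log a}{b+1}-O\Big(\frac{\log(b+1)}b\Big)\right)-O(a+L).\tag{5}$$

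**Proof of Theorem 8.** Let $\phi(x)=(p-x)\log\frac{x}{e\log x}$. Then
$$\phi(\lfloor p/L\rfloor)=p\log\frac p{(eL)^2}+o(p).$$
For the unrestricted statement, set $\kappa=\lfloor p/L\rfloor$.

*Upper bounds.* By Lemma 3, graphs with the same profile have the same $p,\omega,c$. It suffices to show that the quotient of the bounds in (1) is at most $e^{\phi(\kappa)+o(p)}$.

If $\omega\le\sqrt\kappa$, the upper bound in (1) is at most $(4\sqrt\kappa)^p$. The lower bound is at least $e^{-p}$, because $c-1\le p-\omega$. This suffices, since $\phi(\kappa)=(1-o(1))p\log\kappa$.

If $\omega\ge\sqrt\kappa$, then $g=(1+o(1))\omega/e$. By Theorem 4, the quotient is at most $e^{\phi(\omega)+o(p)}$. Now
$$\phi'(x)=\frac{p-x}x\Big(1-\frac1{\log x}\Big)-\log\frac x{e\log x}.$$
On $[\sqrt\kappa,p/L]$ this is at least $-o(L)$, so $\phi(\omega)\le\phi(\kappa)+o(p)$ for $\omega\le\kappa$. On $[\lfloor p/L\rfloor,2p/L]$ it is at most $o(L)$, and on $[2p/L,p]$ it is negative. So larger clique numbers gain only $o(p)$ in the unrestricted statement.

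*Lower bounds.* By passing to subsequences, we may assume one of two cases.

- If $\kappa\log\kappa=o(p)$, choose $j$ with $j/\log\kappa\to\infty$, $j=o(p/\kappa)$ and $j=o(p/(r\log\kappa))$. The hypothesis on $r$ makes this possible.
- If $\kappa\log\kappa\ge\varepsilon p$ for a fixed $\varepsilon>0$, choose $j=\lceil p/\kappa\rceil$. Then $j\to\infty$ and $j=O(\log\kappa)$.

In both cases $rj=o(p/\log\kappa)$ and $p/j\le\kappa+o(p/\log\kappa)$. Set
$$\ell=\lfloor p/j\rfloor-5r,\qquad m=\lceil\ell/\kappa\rceil,\qquad b=\lceil\log\kappa\rceil,\qquad a=\Big\lfloor\frac{\ell}{m(b+1)}\Big\rfloor.$$
Equation (3) then holds with some $h\ge j$.

In the first case $\ell/\kappa\to\infty$. In the second, $\ell\le\kappa$ and $\ell\sim\kappa$. So in both cases $\ell/m\sim\kappa$, $a\sim\kappa/\log\kappa$ and $ab+2\le a(b+1)\le\kappa$. Also,
$$M\ge(j-1)\ell\,\big(1-O(b/\kappa)\big)\ge p-\kappa-o(p/\log\kappa).$$
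The bracket in (5) is at least $\log(\kappa/(e\log\kappa))-o(1)$, and $a+L=o(p)$. Hence $\log R_\kappa(p,r)\ge\phi(\kappa)-o(p)$. Since $R\ge R_\kappa$, both formulas follow.

The geometric mean of the bounds in (1) errs by at most the square root of their quotient. Every function of the profile errs by at least the square root of the size ratio on one of $U^+,U^-$. This proves the last assertion. ∎

**Proof of Theorem 9.** We may assume that $p$ is large.

*Lower bounds on $R$.* If $r>p/121$, the right-hand inequality follows from $R\ge1$. If $r<p/L^2$, it follows by monotonicity from the case $r=\lceil p/L^2\rceil$. In the remaining range, take
$$j=\lceil\sqrt{p/r}\rceil,\qquad m=1,\qquad b=\lceil L\rceil,\qquad a=\Big\lfloor\frac{\lfloor p/j\rfloor-5r}{b+1}\Big\rfloor.$$
Here $j\le L+1$ and $5rj\le10\sqrt{rp}\le10p/11$. Hence $a\ge p/(12L^2)$, and (3) holds with some $h\ge j$. Moreover,
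$$M\ge p-p/j-5rj-j(b+2)\ge p-11\sqrt{rp}-O(L^2).$$
The bracket in (5) is at least $\log(p/L^2)-O(1)$, which gives the right-hand inequality.

For the last assertion, take $j=2$, $m=1$, $b=\lceil L\rceil$ and $a=\lfloor(p-4r-2)/(2b+2)\rfloor$. Then $M\ge(1/2-2\alpha)p-O(L)$, and the bracket in (5) is $(1-o(1))L$.

*Upper bound on $R$.* Let $U,U'$ have the same profile, and so the same $\omega$ and $c$. Put $\theta=p/c$ and
$$\psi(n)=\log n!-n\log\theta+\theta .$$
Then $\psi(n)\ge0$, because $\theta^n/n!\le e^\theta$. Let $B_1,\dots,B_c$ be runs attaining $\Pi$ for $U'$, and put $\Psi=\sum_i\psi(|B_i|)$. From (4) and $\Pi\le\omega^{p-c}$,
$$\log\mathrm{SizeMEC}(U')\le p\log\theta+\Psi+O(p),\qquad \Psi\le p\log(\omega/\theta)-c\log\omega+p.\tag{6}$$

Root a clique tree of $U'$. Select the root and the nodes in a smallest residue class of depth modulo $r$. This selects $\nu\le1+c/r$ nodes, and every node is within $r-1$ steps of a selected one. Choose a vertex in each selected clique. The $\nu$ balls of radius $r$ around these vertices have the property that every maximal clique, and hence every run, lies in one of them. So the runs contained in some ball $X'$ contribute at least $\Psi/\nu$ to $\Psi$.

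Let $X$ be a ball of $U$ isomorphic to $X'$. Restricting the reorderings of the $B_i$ to $X'$ shows that $U[X]$ has at least $\prod_i|B_i\cap X'|!$ members.

By Lemma 14, $U$ has a member in which no edge enters $X$. Let its runs be $C_1,\dots,C_c$. Each $C_i\setminus X$ is a final segment of its run. We can reorder these segments and independently choose any member on $X$. Hence
$$\mathrm{SizeMEC}(U)\ge\prod_i|B_i\cap X'|!\ \prod_i|C_i\setminus X|!.$$
These $2c$ set sizes sum to $p$, so $\log\mathrm{SizeMEC}(U)\ge p\log\theta-2p+\Psi/\nu$.

Taking instead a maximum clique as one run gives $\log\mathrm{SizeMEC}(U)\ge p\log\theta-p+\psi(\omega)$. Average the two estimates and use (6). The logarithm $\Delta$ of the size ratio satisfies
$$\Delta\le\Psi-\tfrac12\psi(\omega)-\frac{\Psi}{2\nu}+O(p).$$

If $\Psi\le pL/2$, the left-hand inequality of the theorem follows because $\sqrt{rp}\le p$.

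Otherwise, (6) gives $\log\omega\ge\log(\omega/\theta)\ge L/2-1$. Then $\psi(\omega)\ge\omega\log(\omega/(e\theta))\ge\omega L/3$, and
$$\Delta\le p\log\frac{\omega c}p-\frac{cL}3-\frac{\omega L}6-\frac{pL}{4\nu}+O(p).$$
For all $x>0$ we have $p\log x-xL/6\le p\log(p/L)+O(p)$. Applying this to $x=\omega$ and $x=c$ gives
$$\Delta\le p\log\frac p{L^2}-L\Big(\frac c6+\frac p{4\nu}\Big)+O(p).$$
If $c\le r$, the bracket is at least $p/8$. If $c>r$, it is at least $c/6+pr/(8c)\ge\sqrt{pr/12}$. In both cases it is at least $\sqrt{rp}/8$. ∎

**Proof of Lemma 10.** We first show that $P=P_v(w)$ is the parent set of $w$ in $U^{(v)}$. Every vertex of $P$ is a parent, because induced paths from the root are directed away from it.

Conversely, let $u\in N(w)\setminus P$. If $w$ is adjacent to $v$, then $P=\{v\}$, and we put $Y=\{v,w\}$. Otherwise let $C$ be the component of $U-N[w]$ containing $v$. Then
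$$P_v(w)=N(C),\tag{7}$$
which is a clique by Lemma 14, and we put $Y=C\cup P\cup\{w\}$. In both cases, every edge leaving $Y$ starts in the clique $P\cup\{w\}$. So $Y$ is convex, and $u\notin Y$. Extending a $v$-rooted member of $U[Y]$ by Lemma 14 gives a $v$-rooted member with $w\to u$. Thus $u$ is not a parent of $w$ in $U^{(v)}$.

Let $H$ be the chain component containing $w$. All its vertices have parent set $P$, so $H\subseteq H(w,P)$.

Suppose that $x$ is adjacent to all of $P$ and to some $w'\in H$. Since $x\notin P$, we do not have $x\to w'$. If $w'\to x$, then some induced path from $v$ ends with $u,w',x$, where $u\in P$. This is impossible because $u$ and $x$ are adjacent. So the edge is undirected and $x\in H$. Hence $H=H(w,P)$, and Lemma 1 gives the product formula.

Now let $u,v\in X$. If $w\notin N[X]$, then $u$ and $v$ lie in one component of $U-N[w]$. By (7), the factors at $w$ cancel in $s(u)/s(v)$. If $w\in N[X]$, the induced paths from $u$ or $v$ to $w$ lie in $N[X]$ by Lemma 14. The graphs $H(w,P)$ are determined within $N_2[w]\subseteq N_3[X]$. This proves the second assertion. ∎

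**Proof of Theorem 11.** Example 1 proves the second assertion. Assume $r\ge p/4+6$, and let $U,U'$ have the same $r$-profile.

Call a component of $U-N[z]$ *large* if it has more than $p/2$ vertices, and *small* otherwise. Call $z$ *central* if $U-N[z]$ has no large component. Let $Z$ and $Z'$ be the sets of central vertices of $U$ and $U'$.

*Step 1: $Z$ is nonempty, and any two of its vertices are within distance three.*

Suppose that $U-N[z]$ has a large component $C$, and take $u\in N(C)$. Since $N(C)$ is a clique, it lies in $N[u]$. Every component of $U-N[u]$ is therefore either disjoint from $C$, and so small, or a proper subset of $C$. Repeating this move ends at a central vertex.

Suppose that $z,y$ are at distance at least four. Let $C$ be the component of $U-N[z]$ containing $y$, and let $C^*$ be the component of $U-N[y]$ containing $z$. The set $V\setminus C$ is connected, contains $z$ and avoids $N[y]$, so it lies in $C^*$. The vertex at distance two from $z$ on a shortest path to $y$ lies in $C\cap C^*$. Thus $|C|+|C^*|>p$, and $z,y$ are not both central.

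*Step 2: the profile determines the three quantities*
$$|Z|,\qquad\prod_{z\in Z}s(z),\qquad\mathrm{SizeMEC}(U)\sum_{z\in Z}\frac1{s(z)}.\tag{8}$$

Let $f(z,Y)$ be any one of
$$\mathbf 1\{z\in Y\},\qquad\sum_{w\in Y\setminus\{z\}}\log\gamma(w,P_z(w)),\qquad\sum_{w\in Y}\frac{s(w)}{s(z)}.$$
Each is additive in $Y$. At $Y=V$ they equal $1$, $\log s(z)$ and $\mathrm{SizeMEC}(U)/s(z)$. With $C$ ranging over components of $U-N[z]$,
$$\sum_{z\in Z}f(z,V)=\sum_zf(z,N[z])+\sum_{z,\ C\text{ small}}f(z,C)-\sum_{z,\ C\text{ large}}f(z,V\setminus C),$$
because the terms belonging to a noncentral $z$ cancel.

Assign the terms of the three sums to the connected sets $X=N[z]$, $X=N[z]\cup C$ and $X=V\setminus C$, respectively. Their radii are at most $1$, $p/4+3$ and $p/4$, and so at most $r-3$. By Lemma 10, each term is determined by $U[N_3[X]]$ with $X$ and $z$ marked.

We must also check that this marked graph tells us whether $(z,X)$ occurs in a given sum. This is immediate for the first two sums. For the third, the conditions are that $N[z]\subseteq X$, that $|X|<p/2$, that every edge leaving $X$ starts in $N[z]$, and that $V\setminus X$ is connected. The last condition holds exactly when $N(X)$ is connected. Indeed, every component of $U-X$ meets $N(X)$, and a shortest path in $U-X$ between vertices of $N(X)$ stays in $N[X]$ by Lemma 14.

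Lemma 3 with $d=3$ now proves the claim.

*Step 3: one ball contains $Z$ and a deep branch.*

Fix $z\in Z$. If $N_r[z]=V$, then $U'$ has an isomorphic ball with $p$ vertices, so $U\cong U'$ and we are done. Otherwise, take a shortest path from $z$ to a vertex at distance $r+1$. Let $W$ be the component of $U-N_4[z]$ containing its last vertex. Since $z$ is central, $|W|\le p/2\le2r-12$.

The set consisting of $W$ and the first five vertices of the path is connected. Root a spanning tree of this set at $z$. A deepest vertex has depth between $r+1$ and $|W|+4$. Let $x$ be its ancestor $r-1$ levels higher.

Every descendant of $x$ is within distance $r-1$ of $x$. The tree path from $x$ to any other vertex avoids at least $r-1$ proper descendants of $x$, so it has length at most $|W|+5-r$. Writing $t$ for the distance from $x$ to $z$, we obtain
$$W\subseteq N_{r-1}[x],\qquad t\le|W|+5-r\le r-7,\qquad|W|+(r-t-4)\ge2r-9>p/2.\tag{9}$$
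By Step 1, $Z\subseteq N_{t+3}[x]\subseteq N_{r-4}[x]$. Let $\sigma$ be an isomorphism from the ball around $x$ to a ball of $U'$, taking center to center.

*Step 4: $\sigma(Z)\subseteq Z'$.*

Let $y\in Z$. Every component of $U-N[y]$ contains a vertex at distance two from $y$, and so meets the ball. By Lemma 14, its intersection with the ball is connected. The same holds in $U'$. Thus $\sigma$ matches the components of $U-N[y]$ with those of $U'-N[\sigma(y)]$.

Call a matched pair *open* if its components contain vertices at distance exactly $r$ from the centers of the balls. If a pair is not open, both components lie inside the balls and have the same size. Each component of an open pair contains a vertex within distance $t+5$ of the center. It therefore has at least $r-t-4$ vertices.

Since $N[y]\subseteq N_4[z]$, the set $W$ lies in one component $K$ of $U-N[y]$. We claim that the pair of $K$ is not open. Suppose that $w\in K$ is at distance $r$ from $x$. Then $w\notin W$, and $w$ is at distance at least $r-t\ge7$ from $z$. The component of $U-N_4[z]$ containing $w$ thus has at least $r-t-4$ vertices. It is disjoint from $W$ and lies in $K$. By (9), $K$ is large, which contradicts $y\in Z$.

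If at most one pair is open, all matched components have equal sizes, because both graphs have $p$ vertices. If at least two pairs are open, each open component in $U'$ avoids $\sigma(W)$ and another open component. It then has at most $p-|W|-(r-t-4)<p/2$ vertices. In either case $\sigma(y)$ is central.

*Step 5: the sizes agree.*

By (8), $|Z|=|Z'|$, so $\sigma(Z)=Z'$. Apply Lemma 10 with $X=N_{r-3}[x]$. It gives a constant $\lambda>0$ such that $s_{U'}(\sigma(y))=\lambda s_U(y)$ for every $y\in Z$. The second quantity in (8) forces $\lambda=1$. The third then gives $\mathrm{SizeMEC}(U)=\mathrm{SizeMEC}(U')$. ∎

**Proof of Corollary 12.** Take the pair $U^+,U^-$ from the proof of Theorem 9 with $r=\max\{k,\lceil p/L^2\rceil\}=o(p)$. Their size ratio is at least $(p!)^{1-o(1)}$. Both sizes lie in $[1,p!]$, so they are as stated. The subgraph counts and degrees agree because the profiles do. Finally, the Tutte polynomial is multiplicative under gluing at a vertex, and both graphs are glued from the same staircases and the same number of single edges. ∎

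**Proof of Corollary 13.** Take $a=2$ and $b=1$. The bottom of this staircase has degree two, its top has degree three, and its other vertices have degree at most four. Hence $U^+$ and $U^-$ have maximum degree at most five. Choose $j\to\infty$ with $rj=o(p)$, and put $m=\lfloor(p-5rj)/(4j)\rfloor$. Then (3) holds with some $h\ge j$, and Theorem 7 gives a ratio of at least
$$\frac{(6/4)^{m(j-1)}}{16p^2}=(3/2)^{p/4-o(p)}.\qquad∎$$
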